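# The price of uniform convergence in solving a set of global optimization problems in parallel

Claude

*Autonomous unpublished manuscript*

**Abstract** A series of $q$ Lipschitz global optimization problems is solved on $p$ processors, and the errors in all problems must stay within a factor $\kappa$ of one another after every iteration. We determine how many times this requirement can increase the optimal number of iterations. The dimension is fixed, the Lipschitz constant is known, and classes of problems are specified by arbitrary bounds on the volumes of sublevel sets. For $\kappa=16$, with the error measured by the distance from the minimizer to the second nearest trial point, the largest increase is of order $\min\{q,\lambda(p/q)\}$, where $\lambda(x)\sim\log x/\log\log x$. The lower bound holds for all randomized methods, and also when the error is measured by the best trial point, the nearest trial point or the function value. The upper bound is attained by a deterministic algorithm that does not know the class. We also find, up to constant factors, the parallel complexity of every such class and the effect of letting $\kappa$ grow with the required accuracy.

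**Keywords** global optimization · uniform convergence · parallel computing · lower bounds

## 1 Introduction

We study a series of problems

$$\varphi_i^*=\min\{\varphi_i(y):y\in D\},\quad 1\le i\le q,\qquad D=[0,1]^N. \tag{1}$$

Each objective function is a black box satisfying

$$|\varphi_i(y')-\varphi_i(y'')|\le\|y'-y''\|,\qquad y',y''\in D, \tag{2}$$

in the maximum norm. A *trial* is one evaluation of one function. An *iteration* consists of at most $p$ simultaneous trials, chosen from the results of the earlier iterations and possibly at random. Problem $i$ is *solved* once a trial gives a value at most $\varphi_i^*+\epsilon$, where $\epsilon=2^{-H}$ and $H\ge1$ is an integer. The letters $c,C$ denote positive constants depending only on $N$, and $\asymp$ means equality up to such constants.

Barkalov and Strongin [1] proposed to solve (1) with *uniform convergence*, so that the errors of all problems decrease proportionally. Their method builds on the parallel algorithms of [2,3] and was extended to constrained problems in [4]. In the experiments of [1] it kept the processors evenly loaded and used about as many trials as solving the problems independently. This raises the question of whether a good enough method can always provide uniform convergence at no essential cost.

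The complexity results known to us do not answer it. The sequential cost of one problem has been described through its nearly optimal sets [5]–[9]. Lower bounds on the number of parallel iterations are known for one unimodal function [10], one convex function [11] and one noisy Lipschitz function [12]. The division of processors among several jobs or sets of queries is studied in [13,14], without any requirement of equal accuracy.

Let $\lambda(x)$ be the largest integer $k\ge1$ with $k^k\le\max\{x,1\}$. We allow the errors to differ by the factor $16\epsilon^{-\eta}$, where $0\le\eta\le1$, so that $\eta=0$ means proportional decrease. For the classes and errors defined in Section 2 we prove the following.

- On some classes, every uniformly convergent method is slower than the best unrestricted method by a factor of order at least
$$\min\{q,\ \lambda(p/q),\ 1/\eta\}. \tag{3}$$
This holds for each of four notions of error, including the one in the definition given in [1].
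- For the distance to the second nearest trial point, a factor of order (3) suffices on every class.

In particular, if $p\ge q^q$, uniform convergence can cancel the whole gain from treating the problems simultaneously, up to a constant factor. If $p=O(q)$, a constant factor suffices.

Section 2 gives the definitions and a search procedure for one problem. Section 3 describes algorithms for a series. Section 4 determines the complexity of every class, and Section 5 proves (3). Section 6 compares uniform convergence with the best that can be done without knowing the class. Section 7 contains the conclusions.

## 2 Classes of problems and a search procedure

Put $B=2^N$ and $A=B^{19}$. A *profile* is a real sequence $w=(w_0,\dots,w_H)$ with $w_0=1$ and $1\le w_{h+1}\le Bw_h$. The numbers $v_h=w_hB^{-h}$ are then nonincreasing. The class $F(w)$ consists of the functions satisfying (2) and

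$$\operatorname{vol}\{y\in D:\varphi(y)\le\varphi^*+2^{-h}\}\le Av_h,\qquad 0\le h\le H. \tag{4}$$

Thus $w_h$ bounds, up to a constant, the number of nearly optimal cubes of side $2^{-h}$. Every function satisfying (2) has a profile for which $v_h$ equals the left side of (4).

For $\mathbf w=(w^1,\dots,w^q)$, let $T(\mathcal A,\mathbf w)$ be the least $T$ such that the method $\mathcal A$ solves every series with $\varphi_i\in F(w^i)$ within $T$ iterations with probability at least $1/2$. Let $T(\mathbf w)$ be the minimum over all methods, including those designed for this $\mathbf w$.

Fix a global minimizer $y_i^*$ of each function. The current *error* $e_i$ is one of the following:

- (a) the distance from $y_i^*$ to the best trial point;
- (b) the distance from $y_i^*$ to the nearest trial point;
- (c) the distance from $y_i^*$ to the second nearest of the distinct trial points;
- (d) the best trial value minus $\varphi_i^*$.

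An error that is not yet defined is taken to be 1. In [1], error (a) appears in the definition of uniform convergence and error (b) in Theorem 3. The proof of that theorem compares the lengths of the intervals enclosing the minimizers on a Peano curve. Error (c) is an analogue of this length that needs no curve. Unlike the other three errors, it cannot vanish because of one lucky trial.

A run is *$\kappa$-uniform* if $e_i\le\kappa e_{i'}$ for all $i,i'$ after every iteration, up to and including the one that completes the series. We define $T_\kappa(\mathbf w)$ like $T(\mathbf w)$, except that a successful run must also be $\kappa$-uniform.

Our algorithms use a standard covering procedure (compare [6,7]). A *cell* is a closed dyadic cube. A problem at *stage* $h$ has a family of *active* cells of side $2^{-h-2}$. At stage 0 all such cells are active. A *step* from stage $h$ to stage $h+s\le H$, $s\ge1$, follows these rules.

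1. Divide the active cells into cells of side $\delta=2^{-h-s-2}$.
2. Carry out trials at all vertices of the new cells. Let $z$ be the least value obtained.
3. Declare a new cell active if the value at one of its vertices is at most $z+\delta$.

**Lemma 1 (properties of the procedure)** *Let $\varphi\in F(w)$.*

1. *The number $a$ of active cells at stage $h$ is at most $AB^2w_h$, and a step of length $s$ needs at most $aB^{s+1}$ trials.*
2. *A problem at stage $H$ is solved.*
3. *If stage $h$ has been reached and no step leading beyond stage $h'$ has begun, then error (c) lies in $[2^{-h'-3},2^{-h}]$.*

**Proof.** In a new cell containing a global minimizer, all values are at most $\varphi^*+\delta\le z+\delta$. By induction every global minimizer stays in an active cell, and $z\le\varphi^*+\delta$. This proves statement 2. It also gives $\varphi\le\varphi^*+3\delta$ on the new active cells. Hence the active cells of stage $h$ lie in the set (4), which proves statement 1.

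In statement 3, all trial points lie in a grid of mesh $2^{-h'-2}$, so at most one is closer than $2^{-h'-3}$ to the minimizer. The upper bound is trivial for $h=0$. For $h\ge1$ it is provided by the vertices of an active cell containing the minimizer. ∎

## 3 Algorithms for solving a series of problems

A *plan* for one problem is an increasing sequence of stages from 0 to $H$. The *cost* of its step $(h,h')$ is $w_hB^{h'-h}=v_hB^{h'}$. If the plan for problem $i$ has $\sigma_i$ steps and total cost $W_i$, put

$$\Phi=\Phi(\mathbf w)=\min_{\text{plans}}\Big(\max_i\sigma_i+\frac1p\sum_iW_i\Big). \tag{5}$$

This is a sum of depth and work of the kind used by Brent [15]. In this section we fix plans attaining (5) and call them optimal. Thus $\sigma_i\le\Phi$ and $\sum_iW_i\le p\Phi$. A step of any other plan for problem $i$ is *inner* if it is contained in one step of the optimal plan.

**Lemma 2 (comparison of plans)** *In any plan for problem $i$, fewer than $\Phi$ steps are not inner, and the inner steps have total cost at most $2W_i$.*

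**Proof.** A step that is not inner has a stage of the optimal plan in its interior, and there are at most $\sigma_i-1$ such stages. A step $(h,h')$ inside an optimal step $(g,g')$ costs at most $v_gB^{g'}B^{h'-g'}$. The right ends $h'$ are distinct and $B\ge2$, so these costs add up to at most $2v_gB^{g'}$. ∎

Applying the lemma to the plans with steps of length 1 gives

$$\sum_i\sum_{h<H}w_h^i\le p\Phi. \tag{6}$$

The following algorithms work in *cycles*. In a cycle some problems make one step each, and the required trials are carried out $p$ at a time. A problem is *unfinished* until it reaches stage $H$. At the start of a cycle, let $a_i$ be the number of active cells of problem $i$, let $a$ be the sum of the $a_i$ over the unfinished problems, and let $u$ be the number of these problems.

*Algorithm 1 (known profiles, $0<\eta\le1$).* Add to the optimal plans all multiples of $d=\lfloor\eta H\rfloor+1$ below $H$. Every problem follows its plan, but waits at each such multiple until all problems have reached it.

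*Algorithm 2 (common steps).* All problems make a step of the same length $s$, the largest integer with $aB^{s+1}\le p$.

*Algorithm 3 (equal shares).* Each unfinished problem makes a step of length $s_i$, the largest integer with $a_iB^{s_i+1}\le p/u$.

In Algorithms 2 and 3, a length below 1 is replaced by 1, and a step leading beyond $H$ is shortened to end at $H$. These two algorithms do not use the profiles. Algorithm 3 applies the equipartition rule studied in [13].

**Theorem 1 (on the number of iterations)** *Let $\varphi_i\in F(w^i)$, $1\le i\le q$, and use error (c).*

1. *Algorithm 1 is $16\epsilon^{-\eta}$-uniform and takes at most $C\Phi/\eta$ iterations.*
2. *Algorithm 2 is $16$-uniform and takes at most $C\min\{q,\lambda(p/q)\}\Phi$ iterations.*
3. *Algorithm 3 takes at most $C\lambda(q)\Phi$ iterations.*

**Proof.** 1. By Lemma 1 the ratio of two errors is at most $2^{d+3}\le16\epsilon^{-\eta}$. The waiting stages divide $[0,H]$ into at most $1+1/\eta$ parts, each taking at most $\Phi$ cycles. All steps are inner, so there are at most $Cp\Phi$ trials. The number of iterations is at most the number of cycles plus the number of trials divided by $p$.

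2\. A cycle of Algorithm 2 either takes one iteration or has $s=1$. Lemma 1 therefore gives 16-uniformity.

In Algorithms 2 and 3 a cycle takes at most $2+B^2a/p$ iterations. By Lemma 1 and (6),

$$\sum_{\text{cycles}}a\le AB^2p\Phi. \tag{7}$$

For both algorithms it therefore suffices to bound the number of cycles. Put $\gamma=1/(AB^4)$.

Every cycle of Algorithm 2 except the last satisfies $aB^{s+2}>p$, so its steps have total cost greater than $\gamma p$. By Lemma 2, at most $2\Phi/\gamma$ of these cycles consist only of inner steps, and at most $q\Phi$ contain another step. Hence there are at most $Cq\Phi$ cycles.

Now let $\lambda=\lambda(p/q)$ and $x=(\lambda+1)\log_2(\lambda+1)$, so that $2^x>p/q$. Some problem has $W_i\le p\Phi/q$. A step of length $s$ costs at least $2^s$, and $s\le x+2^{s-x}$. Summing over the optimal plan of this problem gives

$$H\le\sigma_ix+2^{-x}W_i\le(x+1)\Phi.$$

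By (7), at most $C\lambda\Phi$ cycles have $a>p/(\lambda+1)$. In every other cycle except the last we have $B^{s+2}>\lambda+1$, whence $3Ns>\log_2(\lambda+1)$. The number of these cycles is at most $3NH/\log_2(\lambda+1)\le C\lambda\Phi$.

3\. Group the cycles into windows of $\lceil(1+2/\gamma)\Phi\rceil$ cycles. Let $u_k$ be the number of problems unfinished after $k$ windows, so $u_0=q$. A problem unfinished after window $k+1$ has made at least $2\Phi/\gamma$ inner steps in that window, each of cost greater than $\gamma p/u_k$. If $u_K\ge1$, Lemma 2 and the inequality between the arithmetic and geometric means give

$$1\ge\sum_{k=0}^{K-1}\frac{u_{k+1}}{u_k}\ge Kq^{-1/K}.$$

Hence $K\le\lambda(q)$. ∎

## 4 Complexity of a series of problems

We associate a random function with every profile. It consists of nested wells, a device used for bandit lower bounds in [16]. The estimate we need is that each range of scales forces a method either to spend a new iteration or to make many unsuccessful trials.

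Let $H\ge21$. Put $\tilde w_h=w_h$ for $h<H-17$ and $\tilde w_h=1$ for $h\ge H-17$, and let $\tilde v_h=\tilde w_hB^{-h}$. Define

$$h_0=3,\qquad h_{j+1}=1+\min\{h:\tilde v_h\le B^{-16}\tilde v_{h_j}\}, \tag{8}$$

stopping at the first index $J$ with $h_J\ge H-17$. Then $h_{j+1}\ge h_j+2$. Also $h_J\le H$, because $\tilde v_{h_{J-1}}\ge B^{18-H}$. Put $n_0=\delta_0=1$ and, for $1\le j\le J$,

$$\delta_j=2^{3-h_j},\quad n_j=\lfloor\tilde w_{h_j}\rfloor,\quad b_j=B^{h_j-h_{j-1}-1},\quad m_j=n_{j-1}b_j.$$

Since $B^{-3}\tilde w_{h_j}\le n_j\le\tilde w_{h_j}$ for all $j\ge0$, it follows from (8) that

$$b_j\ge B,\qquad n_j\le B^{-12}m_j,\qquad n_J=1. \tag{9}$$

The *core* of a cell is the concentric cube with half the side. The function is constructed by the following rules.

1. The only *live* cell of generation 0 is $D$.
2. For $j=1,\dots,J$, divide the core of every live cell of generation $j-1$ into $b_j$ cells of side $\delta_j$. From these $m_j$ cells choose a uniformly random subset of size $n_j$. The chosen cells are the live cells of generation $j$, and the others are *dead*.
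3. Let $\rho_j(y)$ be the distance from $y$ to the boundary of the live cell of generation $j$ containing it, or 0 if there is no such cell. Put
$$\varphi(y)=-\sum_{j=1}^{J-1}\min\{\rho_j(y),\delta_j/4\}-\rho_J(y). \tag{10}$$

Let $Q_J$ be the only live cell of generation $J$, and let $Q_j$ be its ancestor in generation $j$. The unique global minimizer $y^*$ is the centre of $Q_J$. It lies in the core of every $Q_j$. If $y$ is not interior to a live cell of generation $j\ge1$, then

$$\varphi(y)-\varphi^*>\delta_j/4. \tag{11}$$

In particular, solving the problem requires a trial in the interior of $Q_J$.

**Lemma 3 (membership in the class)** *Every function (10) belongs to $F(w)$.*

**Proof.** The terms of (10) are piecewise linear and satisfy (2). The $j$-th term varies only between the boundaries and the cores of the live cells of generation $j$. These regions have disjoint interiors, so the sum satisfies (2).

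Given $h$, let $j\ge1$ be the largest index with $\delta_j/4\ge2^{-h}$, and put $j=0$ if there is none. By (11) the set in (4) lies in the live cells of generation $j$. If $j<J$, then $h\le h_{j+1}-2$, and by (8) the volume is at most

$$n_j\delta_j^N\le B^3\tilde v_{h_j}<B^{19}\tilde v_h\le Av_h.$$

If $j=J$, the volume is at most $B^{1-h}\le Av_h$, since $\varphi(y)-\varphi^*=\|y-y^*\|$ on $Q_J$. ∎

Consider any method, stopped after $T$ iterations. Let one function of the series be drawn by the rules above, independently of the other functions and of the random choices of the method. Let $t_j$ be the first iteration with a trial in the interior of $Q_j$, with $t_j=\infty$ if there is none. Then $t_1\le\dots\le t_J$. A trial *fails in generation $j$* if it is interior to a dead cell of that generation. A trial fails in at most one generation.

A *segment* $[j,k]$, $1\le j\le k\le J$, is a set of consecutive generations. Its *weight* is

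$$M(j,k)=m_jb_{j+1}\cdots b_k.$$

By (9), removing a generation from either end of a segment divides the weight by at least $B$. Call the segment *paid* if $t_k=\infty$, or $t_j<t_k$, or at least $2^{-12}M(j,k)$ trials fail in its generations.

**Lemma 4 (iterations or failures)** *Every fixed segment is paid with probability at least $0.9$.*

**Proof.** Fix the random choices of the method, the other functions, and the generations before $j$. Write $m=m_j$ and $M=M(j,k)$. Call the $m$ cells from which generation $j$ is chosen *boxes*. Dividing cores repeatedly, whether or not the cells are live, produces a forest with the boxes as roots. Each box has $M/m$ descendants in generation $k$, which we call *slots*. If $j=k$, the slots are the boxes.

The *content* of a box is the set of all live cells of generations $j,\dots,J$ in it. The content determines $\varphi$ on the box, and $\varphi$ is already fixed outside the interiors of the boxes. The joint distribution of the contents is invariant under all automorphisms of the forest.

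A box is *opened* in the first iteration with a trial in its interior. A slot of this box is *probed* if its interior contains a trial of that same iteration. Order the boxes by opening time, breaking ties by a fixed rule and placing the unopened boxes last. Disclose their contents one at a time in this order. The identity of the $r$-th box and its probed slots are determined by the first $r-1$ contents.

Given these contents, the automorphisms fixing the disclosed boxes pointwise act transitively on the slots of the remaining boxes. Consequently the position of $Q_j$ in the order is uniform on $\{1,\dots,m\}$. Moreover, a probed slot of the $r$-th box equals $Q_k$ with conditional probability at most

$$\pi_r=\frac{m}{(m-r+1)M},$$

and it is live with conditional probability at most $n_k\pi_r$.

Call the $r$-th box *early* if $m-r+1>m/32$. Then $\pi_r\le32/M$. List the probed slots of the early boxes in order, and mark the first $x=\lfloor2^{-10}M\rfloor$ of them, or all of them if there are fewer. By (9), $n_k\le2^{-12}M$, and hence also $x\ge2^{-11}M$. Each of the following events has probability at most $1/32$:

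- $Q_j$ is not early;
- $Q_k$ is marked, since this has probability at most $32x/M$;
- more than $x/2$ marked slots are live, by Markov's inequality, since their expected number is at most $32xn_k/M\le x/128$.

Suppose that none of these events occurs and that $t_j=t_k<\infty$. Then $Q_k$ is a probed slot of an early box but is not marked. Hence $x$ slots are marked, and at least $x/2\ge2^{-12}M$ of them are not live. Each of these contains in its interior a separate trial that fails in one of the generations $j,\dots,k$. So the segment is paid with probability at least $29/32$. ∎

**Theorem 2 (on the complexity of a series)** *For all $p,q,H$ and all profiles, $T(\mathbf w)\asymp\Phi(\mathbf w)$.*

**Proof.** The upper bound is statement 1 of Theorem 1 with $\eta=1$. Put $T=T(\mathbf w)$. If $H\le20$, plans with one step give $\Phi\le1+B^{20}q/p$, whereas $T\ge\max\{1,q/p\}$.

Let $H\ge21$. Draw the $q$ functions independently and run an optimal method for $T$ iterations. Let $X_i$ be the number of trials in problem $i$. We construct a plan for this problem with at most $20T+1$ steps and cost at most $C\,\mathbb EX_i$. Since $\sum_iX_i\le pT$, this will give $\Phi\le CT$.

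For each fixed segment, with probability at least $0.4$ the series is solved and the segment is paid. Applying this to all segments $[j,j]$ gives

$$\mathbb EX_i\ge0.4\cdot2^{-12}\sum_jm_j. \tag{12}$$

Let $P$ be the largest number for which there are $5T$ disjoint segments of weight at least $P$, and put $P=0$ if $J<5T$. If $P>0$, fix such segments. Counting only runs that solve the series, the expected number of them that are paid is at least $2T$. In such a run at most $T$ of them have $t_j<t_k$, because the corresponding $t_k$ are distinct. The others are paid by failures, so

$$\mathbb EX_i\ge2^{-12}TP. \tag{13}$$

Starting from generation 1, repeatedly cut off the shortest initial segment of weight greater than $P$. By the definition of $P$, fewer than $5T$ segments are cut off, and the remainder is empty or has weight at most $P$. Separate the last generation from each segment that was cut off. This partitions the generations into at most $10T$ segments of total weight at most $5TP+\sum_jm_j$.

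If $[j,k]$ has $r$ generations, the step $(h_{j-1},h_k)$ costs at most $B^{3+r}M(j,k)$. For $r\ge2$, split the segment into parts with $r_1$ and $r_2$ generations, where $|r_1-r_2|\le1$. Their weights are at most $B^{-r_2}M(j,k)$ and $B^{-r_1}M(j,k)$. Thus every segment can be crossed in at most two steps, each of cost at most $B^4M(j,k)$.

Join these steps, add the step $(0,3)$ of cost $B^3$, and extend the last step to $H$. The extension multiplies its cost by at most $B^{17}$. By (12) and (13) the resulting plan is as required. ∎

**Remark 1.** For $q=1$, Theorems 1 and 2 show that Algorithm 2 is optimal up to a constant factor on every class and for every $p$. The loss found below is therefore caused by the coupling of different problems.

## 5 The price of uniform convergence

In the following example each of $K$ problems is difficult in its own range of accuracies. Independent processes pass through their difficult ranges at about the same time. A uniformly convergent method must pass through them one after another, and Lemma 4 shows that giving all processors to the problem that is currently difficult does not compensate for this.

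Let $K$ be an integer with $2\le K\le\min\{q,\lambda(p/q)\}$. For an integer $\ell\ge1$, put $H=3(K+1)\ell$, $g_i=3i\ell$, and

$$w_h^i=\begin{cases}\min\{B^{h-g_i},\,p/K^2\},& i\le K,\ \ g_i\le h<g_i+2\ell,\\[2pt] 1&\text{otherwise.}\end{cases} \tag{14}$$

**Theorem 3 (lower bound for uniform methods)** *Let $\ell$ be sufficiently large in terms of $N,p,q$. For the profiles (14), any of the errors (a)–(d) and any $1\le\kappa<2^{\ell-35}$,*

$$T(\mathbf w)\le\frac{C\ell}{\log K},\qquad T_\kappa(\mathbf w)\ge\frac{cK\ell}{\log K}.$$

**Proof.** For $i\le K$, cross $[g_i,g_i+2\ell]$ by steps of length $\lceil\log_BK\rceil$, each of cost at most $Bp/K$. In all other ranges and problems use steps of length $\lceil\log_B(p/q)\rceil\ge K\log_BK$, each of cost at most $Bp/q$. Shorten the last step of a range if necessary. Every plan then has at most

$$\sigma=\frac{2\ell}{\log_BK}+\frac{H}{K\log_BK}+3\le\frac{C\ell}{\log K}$$

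steps, and the total cost is at most $2Bp\sigma$. Theorem 2 gives the first inequality.

For the second inequality, draw the functions independently as in Section 4. Consider a method attaining $T=T_\kappa(\mathbf w)$, which we may assume finite.

We first locate some generations. Suppose that $3\le h<H-17$ and $\tilde w$ is constant on $[h,h+16]$. By (8), some $h_j$ lies in $(h,h+17]$, and $h_j=h$ implies $h_{j+1}=h+17$. Hence problem $i\le K$ has generations $\alpha_i,\beta_i$ with

$$g_i-17<h_{\alpha_i}\le g_i,\qquad g_i+2\ell<h_{\beta_i}\le g_i+2\ell+17.$$

Each of these generations has a single live cell. Here and below, a symbol indexed by $\alpha_i$ or $\beta_i$ refers to problem $i$.

Before iteration $t_{\beta_i}$ no trial is interior to $Q_{\beta_i}$. Since the minimizer lies in its core and (11) holds, each of the four errors satisfies

$$e_i\ge\delta_{\beta_i}/4\ge2^{-g_i-2\ell-16}. \tag{15}$$

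On the other hand, $\varphi_i$ is smaller at every interior point of $Q_{\alpha_i}$ than at every point outside this cell. So once two distinct trial points are interior to $Q_{\alpha_i}$, each of the four errors satisfies

$$e_i\le\delta_{\alpha_i}\le2^{19-g_i}. \tag{16}$$

For large $\ell$, the profile $w^i$ equals $p/K^2$ on $[g_i+\ell,g_i+2\ell)$. Between $\alpha_i$ and $\beta_i$ there are therefore at least $\ell/18$ consecutive generations $j$ with $n_{j-1}=\lfloor p/K^2\rfloor$ and $b_j=B^{16}$. Group them into disjoint segments of $r=\lceil\log_2K\rceil$ generations. Each segment has weight at least $K^{16}p/(2K^2)\ge p$. The number of segments in all $K$ problems is

$$S\ge\frac{K\ell}{20r}.$$

By Lemma 4 and Markov's inequality, at least $3S/4$ of them are paid with probability at least $0.6$. Hence there is a $\kappa$-uniform run that solves the series within $T$ iterations and has at least $3S/4$ paid segments. Fix this run. It has at most $pT$ trials, so at most $2^{12}T$ segments are paid by failures.

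Let $E_i$ be the set of the times $t_k$ for those chosen segments $[j,k]$ of problem $i$ that have $t_j<t_k$. Different segments of one problem give different times. Take $i<i'\le K$ and $t\in E_{i'}$. After iteration $t$, problem $i'$ has two distinct trial points interior to $Q_{\alpha_{i'}}$, namely those defining the corresponding $t_j$ and $t_k$. If $t<t_{\beta_i}$, then (15) and (16) would give

$$e_i\ge2^{g_{i'}-g_i-2\ell-35}e_{i'}\ge2^{\ell-35}e_{i'},\qquad e_i>0,$$

contrary to uniformity. Therefore $t\ge t_{\beta_i}$, and no element of $E_{i'}$ is smaller than an element of $E_i$.

After deleting the largest element of each nonempty $E_i$, we obtain disjoint subsets of $\{1,\dots,T\}$. Thus $\sum_i|E_i|\le T+K$, and

$$\frac{3K\ell}{80r}\le\frac{3S}4\le(2^{12}+1)T+K.$$

For large $\ell$ this is the required inequality. ∎

**Theorem 4 (on the price of uniform convergence)** *Let $p,q\ge1$, $0\le\eta\le1$ and $\kappa=16\epsilon^{-\eta}$. For error (c),*

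$$\sup_{H,\mathbf w}\frac{T_\kappa(\mathbf w)}{T(\mathbf w)}\asymp\min\{q,\ \lambda(p/q),\ 1/\eta\},$$

*where $1/0=\infty$. The lower bound also holds for errors (a), (b) and (d).*

**Proof.** The upper bound follows from Theorems 1 and 2. For the lower bound put $K=\lfloor\min\{q,\lambda(p/q),1/(5\eta)\}\rfloor$. If $K\le1$, the right side is less than 10, and $T_\kappa\ge T$ suffices. Otherwise use (14). Then $\eta H\le0.9\ell$, so $\kappa<2^{\ell-35}$ for large $\ell$, and Theorem 3 applies. ∎

**Remark 2.** Let $q\ge2$ and $p\ge q^q$, and take $K=q$. Every step in the first part of the proof of Theorem 3 costs at most $Bp/q$. So $q$ independent groups of $\lfloor p/q\rfloor$ processors, each running Algorithm 2 on one problem, solve the series in $O(\ell/\log q)$ iterations. They need no communication between groups and no knowledge of the profiles. Every uniform method is $\Omega(q)$ times slower, even if it knows the profiles. Solving the problems one after another also takes only $O(q\ell/\log q)$ iterations.

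**Remark 3.** The lower bound is also sharp for error (b) if $\kappa$ may grow slowly. In Algorithm 2, replace the vertices of each new cell by one uniformly random point of that cell. Statements 1 and 2 of Lemma 1 and the bound on iterations keep their proofs. In a step with cell side $\delta$, the conditional probability of a trial within $\theta\delta$ of $y_i^*$ is at most $(2\theta)^N$. There are at most $qH$ steps. Taking $(2\theta)^N=1/(2qH)$, no such trial occurs with probability at least $1/2$, and the run is then uniform with $\kappa=8/\theta=16(2qH)^{1/N}$. Theorem 3 covers this $\kappa$, so the price is again of order $\min\{q,\lambda(p/q)\}$.

## 6 Series with unknown profiles

The quantity $T(\mathbf w)$ allows the method to know the profiles. We now determine how close to it a method can stay without this knowledge, when uniformity is not required.

Robert and Schabanel [13] proved that the optimal ratio is of order $\lambda(q)$ for scheduling jobs with unknown speedup curves, when the scheduler observes only completions. The next theorem is an analogue for arbitrary optimization methods, and it also depends on $p/q$. Its example follows their pattern of geometrically shrinking groups of jobs.

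**Theorem 5 (on the price of unknown profiles)** *Let $z=\min\{q,p/q\}$. Algorithm 3 for $q^2<p$, and Algorithm 2 for $q^2\ge p$, take at most $C\lambda(z)T(\mathbf w)$ iterations on every class. Conversely, for every method $\mathcal A$ that is given $N,p,q,H$ but not the profiles, there are $H$ and $\mathbf w$ with $T(\mathcal A,\mathbf w)\ge c\lambda(z)T(\mathbf w)$.*

**Proof.** The upper bound follows from Theorems 1 and 2. In the lower bound we may assume that $z$ is large. Let $R=R(K)$ be the least power of $B$ not smaller than $80BK^2$, and take the largest $K$ with $R^K\le z$. Then $K\ge2$ and $K\ge c\lambda(z)$. Let $\nu_0$ be the power of $B$ in the interval $(p/(BKq),\,p/(Kq)]$. For $0\le k\le K$ define $\nu_k=\nu_0R^k=B^{d_k}$, and put $H=d_K+3$.

A function of *rank* $k$ is

$$\varphi(y)=\min\{0,\ \|y-y^*\|-2^{-d_k-1}\},$$

where $y^*$ is the centre of a cell chosen uniformly from the $\nu_k$ cells of side $2^{-d_k}$. It belongs to the class with $w_h=B^h$ for $h\le d_k+1$ and $w_h=1$ afterwards. The plan $0,d_k+2,H$ costs at most $B^2\nu_k+Bp/q$. Hence $T(\mathbf w)\le C$ whenever the ranks $k_i$ satisfy

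$$\sum_i\nu_{k_i}\le21p. \tag{17}$$

Choose the functions independently, with $\Pr(k_i\ge k)=R^{-k}$ for $0\le k\le K$. Then $\mathbb E\nu_{k_i}\le(K+1)\nu_0\le2p/q$.

For each $i$, consider the auxiliary run in which $\varphi_i$ is replaced by zero. For $1\le t<K$, let $G_{it}$ be the event that $t$ is the first iteration of this run in which problem $i$ receives more than $\nu_t/4$ trials. The auxiliary run is independent of $\varphi_i$. On $G_{it}$, problem $i$ receives at most $\nu_{t-1}/2$ trials before iteration $t$. With conditional probability at least $R^{1-t}/2$, the function $\varphi_i$ has rank at least $t-1$ and vanishes at all these trials. The actual run then makes the same trials in iteration $t$ as the auxiliary one. Counting the trials of this iteration gives

$$p\ge\sum_i\Pr(G_{it})\,\frac{R^{1-t}}2\cdot\frac{\nu_t}4=\frac{R\nu_0}8\sum_i\Pr(G_{it}).$$

Summing over $t$, we find an index $i$ with $\sum_{t<K}\Pr(G_{it})\le8BK^2/R\le0.1$.

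Now give this problem rank $K$ and keep the distribution of the others. It is solved within $K-1$ iterations with probability at most $0.1+\nu_{K-1}/(2\nu_K)\le0.2$. Since $\nu_K\le p$, Markov's inequality shows that (17) holds with probability at least $0.9$. So some series satisfying (17) is solved within $K-1$ iterations with probability less than $1/2$. For its profiles, $T(\mathcal A,\mathbf w)\ge K$ and $T(\mathbf w)\le C$. ∎

**Remark 4.** If $q^2\ge p$, the uniformly convergent Algorithm 2 has the best possible order of the worst-case ratio to $T(\mathbf w)$ among all methods that do not know the profiles, uniform or not. If $p\ge q^q$, this ratio is of order $q$ for the best 16-uniform method (with error (c)), but only of order $\lambda(q)$ without uniformity. The examples in Theorem 5 have bounded $T(\mathbf w)$, whereas those in Theorem 3 have arbitrarily large $T(\mathbf w)$.

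## 7 Conclusions

Uniform convergence in a series of Lipschitz problems has a cost that no choice of decision rules, load balancing or randomization removes. On classes given by sublevel volumes in fixed dimension, it can multiply the number of iterations by a factor of order $\min\{q,\lambda(p/q)\}$. For error (c) this order is exact, and allowing the errors to differ by $16\epsilon^{-\eta}$ reduces it to (3).

The lower bounds hold even when the Lipschitz constant is known, so they also cover methods that estimate it, such as that of [1]. The upper bounds use the known constant. We have not proved matching upper bounds for errors (a) and (d), and we have not tried to optimize the dependence of the constants on $N$.

## References

1. Barkalov, K., Strongin, R.: Solving a set of global optimization problems by the parallel technique with uniform convergence. J. Glob. Optim. 71(1), 21–36 (2018)
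2. Strongin, R.G., Sergeyev, Ya.D.: Global Optimization with Non-Convex Constraints. Sequential and Parallel Algorithms. Kluwer, Dordrecht (2000)
3. Grishagin, V.A., Sergeyev, Ya.D., Strongin, R.G.: Parallel characteristical algorithms for solving problems of global optimization. J. Glob. Optim. 10(2), 185–206 (1997)
4. Sovrasov, V.V., Barkalov, K.A.: Parallel global optimization algorithm for obtaining uniform convergence when simultaneously solving a set of global optimization problems. Vestn. YuUrGU. Ser. Vych. Matem. Inform. 9(2), 5–18 (2020)
5. Hansen, P., Jaumard, B., Lu, S.-H.: On the number of iterations of Piyavskii's global optimization algorithm. Math. Oper. Res. 16(2), 334–350 (1991)
6. Perevozchikov, A.G.: The complexity of the computation of the global extremum in a class of multi-extremum problems. USSR Comput. Math. Math. Phys. 30(2), 28–33 (1990)
7. Munos, R.: Optimistic optimization of a deterministic function without the knowledge of its smoothness. Advances in Neural Information Processing Systems 24 (2011)
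8. Bachoc, F., Cesari, T., Gerchinovitz, S.: Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977 (2021)
9. Zhao, R.: The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986 (2026)
10. Karp, R.M., Miranker, W.L.: Parallel minimax search for a maximum. J. Comb. Theory 4(1), 19–35 (1968)
11. Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complexity 10(4), 451–463 (1994)
12. Feng, Y., Huang, Z., Wang, T.: Lipschitz bandits with batched feedback. arXiv:2110.09722 (2021)
13. Robert, J., Schabanel, N.: Non-clairvoyant batch sets scheduling: fairness is fair enough. arXiv:cs/0612088 (2006)
14. Erlebach, T., Hoffmann, M., de Lima, M.S.: Round-competitive algorithms for uncertainty problems with parallel queries. arXiv:2101.05032 (2021)
15. Brent, R.P.: The parallel evaluation of general arithmetic expressions. J. ACM 21(2), 201–206 (1974)
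16. Kleinberg, R., Slivkins, A., Upfal, E.: Multi-armed bandits in metric spaces. Proceedings of the 40th ACM Symposium on Theory of Computing, 681–690 (2008)
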